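# The Value of a Distribution Forecast in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods keep the number of miscoverage events within a budget $K$ of its target at all times. For scores bounded by $B$, the known guarantees for online gradient descent and for Conformal Optimistic Prediction (COP) charge quantile-loss regret of order $BT/K$ over a long horizon $T$. We determine how far this trade-off can be improved. The minimax regret is $\Theta\big(B\sqrt T+BT/(K\ln K)\big)$, and at miscoverage level $\alpha$ the second term has asymptotic constant $\alpha(1-\alpha)/4$. The lower bound for this term holds for i.i.d. scores with a known Lipschitz distribution function. The upper bound holds for arbitrary scores and uses no forecast, only exponential random noise. For deterministic methods that evaluate an $\varepsilon$-accurate forecast of the distribution function $k$ times per round, $\ln K$ is replaced by $\min\{2^k,\ln K,\ln(1/\varepsilon)\}$. In particular, one evaluation of an exact forecast, which is the access COP uses, is asymptotically worth a factor of exactly two.

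## 1 Introduction

A forecast is more useful when it comes with a reliable statement of its uncertainty. Conformal prediction (CP) provides one in the form of a prediction set, whose coverage is guaranteed for exchangeable data (Vovk et al., 2005).

Time series are rarely exchangeable. Online CP therefore controls the running frequency of errors, enlarging the set after a miss and shrinking it after a success (Gibbs & Candès, 2021; Angelopoulos et al., 2023; 2024). The basic update is online gradient descent (OGD) on the quantile loss. With scores bounded by $B$ and step size $\eta$, the error count stays within $K\approx B/\eta$ of its target, and the regret bound grows like $\eta T\approx BT/K$. Tighter coverage costs efficiency.

A different approach estimates the distribution of the next score (Xu & Xie, 2023). Hu et al. (2026) combine the two in COP, which evaluates an estimated cumulative distribution function (CDF) at a primary radius and uses the value to refine that radius. COP has a coverage guarantee for every estimate and never inverts the CDF. Its joint regret–coverage bound, however, still has worst-case order $BT/K$. This leaves open whether distributional information can improve the trade-off, and what is lost by reading the CDF at only one point.

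In this work, we answer both questions with matching upper and lower bounds. Our contributions are the following.

- **A limit for all methods.** Even with complete knowledge of the score distribution, the long-run regret of OGD at budget $K$ cannot be improved in the worst case by more than a factor $(1+o(1))\ln K$.
- **A method that reaches the limit.** We construct *Conformal Priced Refinement* (CPR). Its randomized version gains the full factor on arbitrary score sequences without any forecast. Its coverage guarantee holds for every outcome of the random draws.
- **The value of each evaluation.** A deterministic method with $k$ evaluations of an $\varepsilon$-accurate CDF can gain a factor of order $\min\{2^k,\ln K,\ln(1/\varepsilon)\}$, and no more. Each evaluation of an exact CDF halves the long-run regret, until about $\log_2\ln K$ have been made.
- **Coverage at the optimal regret rate.** Regret $O(B\sqrt T)$ is compatible with coverage error $O(1/(\sqrt t\ln t))$ at all times $t$, and with no smaller order. For deterministic methods with boundedly many evaluations, the limit is $1/\sqrt t$.

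## 2 Background

### 2.1 Problem Setup

Fix $\alpha\in(0,1)$, and write $\sigma^2=\alpha(1-\alpha)$ and $a=\min\{\alpha,1-\alpha\}$. At time $t$, a radius $q_t$ defines the prediction set $\{y:S_t(X_t,y)\le q_t\}$. The observed score is $s_t=S_t(X_t,Y_t)$.

We assume $s_t\in(0,B]$, so that radius $B$ always covers and radius $0$ never does. Scores in $[0,B]$ reduce to this case by an arbitrarily small shift. Each round has three steps.

1. Based on the past, the environment chooses a true CDF $F_t$ and a forecast CDF $\hat F_t$, both of laws on $(0,B]$.
2. The method evaluates $\hat F_t$ at up to $k$ adaptively chosen points and outputs $q_t\in\mathbb R$. The value $k=\infty$ means that it sees the whole function.
3. The score $s_t$ is drawn from $F_t$, conditionally independently of the method's random draws, and is revealed.

Point masses $F_t$ give arbitrary score sequences. The forecasts are *$\varepsilon$-accurate* if $\sup_q|F_t(q)-\hat F_t(q)|\le\varepsilon$ in every round, and *exact* if $\varepsilon=0$.

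Let $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$, $\xi_t=\mathrm{err}_t-\alpha$ and $D_t=\sum_{i\le t}\xi_i$, with $D_0=0$. A method has *budget $K$* if, for all scores, forecasts and random draws,

$$
|D_t|\le K\qquad\text{for every }t\le T.
$$

Its coverage error at time $t$ is then at most $K/t$.

Efficiency is measured by the quantile loss and its regret,

$$
\ell_t(q)=(1-\alpha)(s_t-q)_++\alpha(q-s_t)_+,\qquad
\mathrm{Reg}_T(u)=\sum_{t=1}^T[\ell_t(q_t)-\ell_t(u)].
$$

For a class of methods with budget $K$, the minimax regret is

$$
\mathcal R=\inf_{\text{methods}}\ \sup_{\text{environments}}\ \mathbb E\max_{u\in[0,B]}\mathrm{Reg}_T(u),
$$

where the supremum is over environments with $\varepsilon$-accurate forecasts.

Let $L_t(q)$ be the mean of $\ell_t(q)$ under $F_t$. We will repeatedly use

$$
L_t(q)-L_t(u)=\int_u^q\big(F_t(x)-(1-\alpha)\big)\,dx,\qquad
\mathbb E[\xi_t\mid\text{past},q_t]=1-\alpha-F_t(q_t). \tag{1}
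$$

In particular, the conditional quantile $q_t^*=\min\{q:F_t(q)\ge1-\alpha\}$ minimizes $L_t$.

### 2.2 Regret and Coverage for Sequential Data

COP uses the updates

$$
\hat q_{t+1}=\hat q_t+\eta\xi_t,\qquad
q_{t+1}=\hat q_{t+1}-\lambda_{t+1}\big(\hat F_{t+1}(\hat q_{t+1})-(1-\alpha)\big).
$$

It is a deterministic method with $k=1$. For $0\le\lambda_t\le\eta$, Proposition 2 of Hu et al. (2026) gives it budget $B/\eta+O(1)$. The proof of their Theorem 1 gives regret $O(\eta T+B^2/\eta)$ against a fixed radius. Other relations between regret and coverage are studied by Bhatnagar et al. (2023), Angelopoulos et al. (2025) and T. Liu et al. (2026). To our knowledge, no earlier method improves the order $BT/K$ for arbitrary bounded scores.

The closest lower bounds concern other measures of efficiency. Gui et al. (2026) show that a long-run coverage requirement forces disagreement with oracle prediction sets, even when the distribution is known. The preprint arXiv:2612.42565 studies the feasible exponents for long-term and training-conditional coverage. M. Liu (2026) bounds excess set size under a hard coverage constraint and a quadratic growth condition.

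Our Lemma 2 is of the same kind as the first two results: conditional coverage must depart from its target by a total of order $T/K$. The new part is the worst-case quantile loss per unit of departure. It is of order $B/\ln K$, and for deterministic methods it depends on their access to the forecast.

### 2.3 Related Techniques

Charging a state-dependent price for a constraint is the drift-plus-penalty idea (Neely, 2010). Enforcing coverage through a saturating function of $D_t$, added to another predictor, is due to Angelopoulos et al. (2023). Our exponential draw is an equalizing strategy of the type used in rent-or-buy problems (Karlin et al., 1994).

That randomization can replace knowledge of the opponent's distribution is the minimax principle. It has been used for calibration (Hart, 2022) and for prediction intervals (Gupta et al., 2022). Our lower bound for $k$ evaluations uses a resisting oracle (Nemirovski & Yudin, 1983).

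## 3 Method and Theory

All proofs are in Appendix B.

### 3.1 Conformal Priced Refinement

We start with a single round. Suppose we have a primary radius $\hat q\in[0,B]$ and charge a price $b$ for a miss. A positive price calls for a larger radius, and a negative price for a smaller one. Put $p=|b|$, and describe the refined radius $q$ by its distance $z\in[0,W]$ from $\hat q$:

$$
\begin{array}{llll}
b\ge0:& q=\hat q+z,& W=B-\hat q,& g(z)=F_t(\hat q+z)-(1-\alpha),\\[2pt]
b<0:& q=\hat q-z,& W=\hat q,& g(z)=(1-\alpha)-F_t(\hat q-z).
\end{array} \tag{2}
$$

In both cases $g$ is nondecreasing and $g(W)\ge a$. By (1),

$$
\mathbb E\big[\ell_t(q)-\ell_t(\hat q)+b\,\xi_t\mid\text{past},z\big]=-\Gamma(z),
\qquad \Gamma(z):=p\,g(z)-\int_0^z g(x)\,dx. \tag{3}
$$

We call $\Gamma(z)$ the *gain*. Monotonicity of $g$ gives

$$
\Gamma(z)\ge(p-z)\,g(z). \tag{4}
$$

Thus the plain gradient step $z=\min\{p,W\}$ always has nonnegative gain. To improve on OGD, we need a strictly positive gain even when $p$ is much smaller than $W$.

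**Definition.** Let $\Lambda\ge M\ge1/2$. An *$(M,\Lambda)$-rule* chooses $z\in[0,W]$ so that $\mathbb E\,\Gamma(z)\ge aMp/\Lambda$ whenever $p>0$ and $W\le Mp$.

For example, $z=W$ is a $(1/2,1)$-rule by (4). The next two propositions give rules with larger $M$. The first uses randomness and the second uses the forecast.

**Proposition 1.** *Let $E$ be a standard exponential random variable and let $z=\min\{pE,W\}$, where $p>0$. For every $F_t$,*

$$
\mathbb E\,\Gamma(z)=p\,e^{-W/p}g(W).
$$

*Hence this is an $(M,Me^M)$-rule for every $M\ge1/2$. It makes no evaluation.*

**Proposition 2.** *Let $j\ge0$ and $n\ge1$ be integers, let $M\ge1/2$, and suppose $r:=M/2^j<n$. Put*

$$
\Lambda=\big[1+2r(1-r/n)^{-n}\big]^{2^j}.
$$

*If the forecasts are $\varepsilon$-accurate with $\varepsilon\le a/(3\Lambda)$, there is a deterministic $(M,\Lambda)$-rule that makes at most $j+n-1$ evaluations.*

The second rule bisects $j$ times and then scans the remaining cell. Its comparison levels grow with the loss that may have accumulated on the way to the current cell.

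Algorithm 1 turns a rule into an online method. While $|D_{t-1}|$ is well inside the budget, it behaves like OGD with a step about $M$ times smaller than usual. It calls the rule only near the boundary.

> **Algorithm 1: Conformal Priced Refinement (CPR)**
>
> **Require:** a budget $K$, an $(M,\Lambda)$-rule, and $\kappa\in(0,1]$ such that $K_0:=K-2-\Lambda/(2a\kappa)>0$.
>
> Set $\eta=\dfrac{(1+\kappa)B}{2MK_0}$, $\ \delta=\dfrac{a\kappa B}{\Lambda}$ and $U(D)=\delta\,(|D|-K_0-1)_+^2$.
>
> For $t=1,2,\dots$:
>
> 1. Receive a primary radius $\hat q_t\in[0,B]$.
> 2. Compute the price $b_t=\eta D_{t-1}+\dfrac{1-\kappa}{M}\Big(\dfrac B2-\hat q_t\Big)+U'(D_{t-1})$. Let $p=|b_t|$, and define $W$ by (2).
> 3. If $|D_{t-1}|\le K_0$, take $z=\min\{p,W\}$. If $K_0<|D_{t-1}|\le K-1$, take $z$ from the rule. Otherwise take $z=W$.
> 4. Output the radius $q_t$ given by (2), observe $s_t$, and update $D_t$.

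**Theorem 1.** *CPR has budget $K$, whatever the forecasts are. If the rule satisfies its gain guarantee, then for all $T\ge1$,*

$$
\mathbb E\sum_{t=1}^T[\ell_t(q_t)-\ell_t(\hat q_t)]
\le\frac{(1+\kappa)B(\sigma^2T+1)}{4MK_0}
+\frac{(1-\kappa)K}{M}\Big(B+\mathbb E\sum_{t<T}|\hat q_{t+1}-\hat q_t|\Big). \tag{5}
$$

For $\kappa=1$ the last term vanishes. The rule of Proposition 1 then enforces budget $K$ on top of any online predictor, at an expected extra loss of $O(BT/(K\ln K))$. A small $\kappa$ saves a further factor of two when the primary radius moves slowly.

### 3.2 Lower Bounds

There are three separate obstacles: the randomness of the scores, the number of evaluations, and the error of the forecast.

**Theorem 2.** *Consider a method with budget $K\ge1$, and put $H=\dfrac{\sigma^2T}{4K}-K$.*

*(a) For every $M>0$ and $w\in(0,B)$, there is a $(1/w)$-Lipschitz CDF with $(1-\alpha)$-quantile $u$ such that, on i.i.d. scores from it,*

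$$
\mathbb E\,\mathrm{Reg}_T(u)\ge\frac{B-w}{M}\Big(H-\frac{MT}{e^M-1}\Big).
$$

*The method may be randomized and may know this CDF.*

*(b) Suppose the method is deterministic and makes at most $k<\infty$ evaluations per round. For every $w\in(0,2^{-k}B/3)$, some environment with exact, $(1/w)$-Lipschitz forecasts gives*

$$
\mathbb E\,\mathrm{Reg}_T(w)\ge(2^{-k}B-3w)\,H.
$$

*(c) Suppose the method is deterministic, with unrestricted access to the forecast. For every $\varepsilon\in(0,1]$ and $w\in(0,B)$, some environment with $\varepsilon$-accurate forecasts gives*

$$
\mathbb E\,\mathrm{Reg}_T(w)\ge\frac{B-w}{1+\ln(1/\varepsilon)}\,H.
$$

In each part, the comparator is a true conditional $(1-\alpha)$-quantile in every round. None of this regret comes from having to learn or track the quantile.

### 3.3 Minimax Guarantees

Theorems 1 and 2 match, which gives our main result.

**Theorem 3.** *Let $T\ge1$, $K\ge2$, $k\in\{0,1,\dots,\infty\}$ and $\varepsilon\in[0,1/2]$. Define $\lambda$ and $G$ by the following table, with $1/0=\infty$.*

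| Class of methods | $\lambda$ | $G$ |
|---|---|---|
| Randomized, for any $k$ and $\varepsilon$ | $\ln K$ | $\lambda$ |
| Deterministic | $\ln\min\{K,1/\varepsilon\}$ | $\min\{2^k,\lambda\}$ |

*Then, with constants depending only on $\alpha$,*

$$
\mathcal R=\Theta\Big(B\sqrt T+\frac{BT}{KG}\Big). \tag{6}
$$

*Now fix $\alpha$, and let $\lambda\to\infty$ and $T/K^4\to\infty$. Then*

$$
\mathcal R=(1+o(1))\,\frac{\alpha(1-\alpha)\,BT}{4KG} \tag{7}
$$

*for randomized methods. The same holds for deterministic methods if $2^k/\lambda\to0$ or $2^k/\lambda\to\infty$. Without this last condition, (7) holds with a factor between $1-o(1)$ and $2.17$ in place of $1+o(1)$.*

A method with exact forecasts can also aim at the moving quantiles $q_t^*$. This stronger benchmark doubles the constant.

**Theorem 4.** *Suppose the forecasts are exact and $k=\infty$. For fixed $\alpha$, as $K\to\infty$ and $T/K^2\to\infty$,*

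$$
\inf_{\text{methods with budget }K}\ \sup_{\text{environments}}\ \mathbb E\sum_{t=1}^T[\ell_t(q_t)-\ell_t(q_t^*)]
=(1+o(1))\,\frac{\alpha(1-\alpha)\,BT}{2K\ln K}.
$$

*This holds both for deterministic and for randomized methods.*

Budgets that grow with time correspond to decaying learning rates. Theorem 3 identifies the fastest coverage rate that preserves the order of the regret.

**Corollary 1.** *Let $e_t=1/(\sqrt t\,\ln(t+1))$ for randomized methods, and $e_t=1/\sqrt t$ for deterministic methods with a fixed finite $k$. Each class contains a method that uses no forecast, guarantees $|D_t|/t=O(e_t)$ at all times, and has expected regret $O(B\sqrt T)$ at every horizon. A method in the class that guarantees $|D_t|/t\le e_t'$ for a fixed sequence $e_t'=o(e_t)$ has worst-case expected regret $\omega(B\sqrt T)$, even with exact forecasts.*

### 3.4 Connection with COP

OGD started at the midpoint is $q_t=B/2+\eta D_{t-1}$. With $\eta=B/(2K-2)$ it has budget $K$. Convexity gives $\ell_t(q_t)-\ell_t(u)\le-\xi_t(q_t-u)$, so Lemma 1 yields

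$$
\max_{u\in[0,B]}\mathrm{Reg}_T(u)\le\frac{B(\sigma^2T+1)}{4(K-1)}+\frac{BK}2.
$$

Hence $G$ in (7) is the best possible improvement over OGD at the same budget.

Theorem 2(b) applies to COP with any deterministic choice of learning rates and scale factors, including data-dependent ones. Given the exact conditional CDF, COP can asymptotically improve on OGD by at most a factor of two. CPR attains this factor with one evaluation.

If the CDF estimate is computed from past scores alone, as the empirical and kernel estimates of Hu et al. (2026) are, the whole procedure is a deterministic method with $k=0$. It then cannot improve the leading worst-case constant of OGD.

## 4 Conclusions

We have determined the minimax trade-off between quantile-loss regret and a coverage budget that holds at all times. The familiar term $BT/K$ can be improved by a factor $\ln K$, and by no more. Either random noise or about $\log_2\ln K$ evaluations of an accurate CDF achieves this order.

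The order (6) is established throughout the stated parameter range. The leading constant remains open for deterministic methods when $2^k$ is comparable to $\lambda$, and for horizons shorter than those in (7). The constants in Algorithm 1 were chosen for large $K$, and we have not tested it empirically.

## A Some Discussions

### A.1 Discussions on the Logarithm

The one-round problem has two equalizing strategies. By Proposition 1, the exponential draw gains $pe^{-W/p}g(W)$ against every $g$. Conversely, against $g(z)=g(W)e^{(z-W)/p}$, every $z$ has exactly that gain. So knowing $g$ does not raise the worst-case gain.

The gain is large enough to hold $D_t$ inside a window of width $2K$ once $e^{-W/p}$ exceeds roughly $1/K$. This happens at $p\approx W/\ln K$, whereas a deterministic method without a forecast needs $p\approx W$.

### A.2 Discussions on the Scope of the Lower Bounds

The lower bounds use the budget at every time up to $T$, which is the form of guarantee that COP provides. They concern quantile loss, the quantity in COP's regret bound, rather than set width.

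They are also worst-case statements. The law used for the $\ln K$ bound depends on $K$ and has low density just above its quantile. The bounds do not rule out larger gains on particular data sets.

## B Proofs

### B.1 Proof of Proposition 1

The variable $z$ has density $p^{-1}e^{-x/p}$ on $[0,W)$ and mass $e^{-W/p}$ at $W$. Therefore

$$
\mathbb E[p\,g(z)]=\int_0^We^{-x/p}g(x)\,dx+pe^{-W/p}g(W).
$$

By Fubini's theorem,

$$
\mathbb E\int_0^zg(x)\,dx=\int_0^W\mathbb P(z>x)\,g(x)\,dx=\int_0^We^{-x/p}g(x)\,dx.
$$

Subtracting proves the identity. If $W\le Mp$, the gain is at least $ape^{-M}=aMp/(Me^M)$. ∎

### B.2 Proof of Proposition 2

Define $\hat g$ by (2) with $\hat F_t$ in place of $F_t$. Extend it to $[0,Mp]$ by the constant $\hat g(W)\ge a$, and let $\hat\Gamma$ be the corresponding gain. Put $\gamma=2aMp/\Lambda$.

Call a length $h$ *$(A,i)$-solvable* if there is a procedure with the following property. Given an interval $[x,x+h]\subseteq[0,Mp]$ and a number $I>0$ such that

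$$
\gamma+\int_0^x\hat g\le I\qquad\text{and}\qquad\hat g(x+h)\ge AI, \tag{8}
$$

it makes at most $i$ evaluations and returns $z\in[x,x+h]$ with $\hat\Gamma(z)\ge\gamma$.

**Short intervals.** Every length $h<p$ is $(1/(p-h),0)$-solvable. Return $z=x+h$. By monotonicity and (8),

$$
\hat\Gamma(z)\ge(p-h)\hat g(z)-\int_0^x\hat g\ge I-(I-\gamma)=\gamma.
$$

**Concatenation.** If $h_1$ is $(A_1,i_1)$-solvable and $h_2$ is $(A_2,i_2)$-solvable, then

$$
h_1+h_2\ \text{ is }\ \big(A_2(1+h_1A_1),\ 1+\max\{i_1,i_2\}\big)\text{-solvable}. \tag{9}
$$

To see this, evaluate $\hat g(x+h_1)$. If it is at least $A_1I$, then (8) holds on the left part with the same $I$. Otherwise $\int_x^{x+h_1}\hat g\le h_1A_1I$, so (8) holds on the right part with $I$ replaced by $I(1+h_1A_1)$. In either case, call the procedure for that part.

**Scanning.** Start from $h=rp/n<p$, and apply (9) $n-1$ times with $h_1=h$. The length $rp$ is then $(A,n-1)$-solvable, with

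$$
A=\frac1{p-h}\Big(\frac p{p-h}\Big)^{n-1}=\frac1p\,(1-r/n)^{-n}.
$$

**Bisection.** Applying (9) to two equal parts replaces $(h,A)$ by $(2h,A(1+hA))$. This squares the quantity $1+2hA$, because

$$
1+4hA(1+hA)=(1+2hA)^2.
$$

After $j$ doublings, the length $2^jrp=Mp$ is $(A^*,j+n-1)$-solvable, where $1+2MpA^*=\Lambda$.

Run this procedure with $x=0$ and $I=\gamma$. Condition (8) holds because $A^*\gamma=a(\Lambda-1)/\Lambda\le\hat g(Mp)$. If the returned point exceeds $W$, replace it by $W$. This does not decrease $\hat\Gamma$, since $\hat g$ is a positive constant beyond $W$.

Finally, $|g-\hat g|\le\varepsilon$ on $[0,W]$, and $p+W\le3Mp$ since $M\ge1/2$. Hence

$$
\Gamma(z)\ge\gamma-\varepsilon(p+W)\ge\frac{2aMp}{\Lambda}-3\varepsilon Mp\ge\frac{aMp}\Lambda.
$$

Bernoulli's inequality gives $\Lambda\ge1+2M$, so the requirement $\Lambda\ge M$ is also met. ∎

### B.3 Proof of Theorem 1

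The following identity is used for both the upper and the lower bounds. Its first step also appears in the proof of Theorem 1 of Hu et al. (2026).

**Lemma 1.** *For every sequence of errors,*

$$
-2\sum_{t=1}^TD_{t-1}\xi_t=\sigma^2T+(1-2\alpha)D_T-D_T^2\le\sigma^2T+1.
$$

*Proof.* Since $\mathrm{err}_t\in\{0,1\}$, we have $\xi_t^2=\sigma^2+(1-2\alpha)\xi_t$. Substitute this into $D_t^2-D_{t-1}^2=2D_{t-1}\xi_t+\xi_t^2$ and sum over $t$. The inequality follows from $(1-2\alpha)D-D^2\le1/4$. ∎

**Size of the price.** Note that $M\eta K_0=(1+\kappa)B/2$. It follows that

$$
\begin{aligned}
Mb_t&\ge B-(1-\kappa)\hat q_t+M|U'(D_{t-1})| &&\text{if }D_{t-1}>K_0,\\
-Mb_t&\ge\kappa B+(1-\kappa)\hat q_t+M|U'(D_{t-1})| &&\text{if }D_{t-1}<-K_0.
\end{aligned}
$$

So whenever $|D_{t-1}|>K_0$, the price has the sign of $D_{t-1}$ and

$$
Mp\ge\max\{W,\kappa B\}+M|U'(D_{t-1})|. \tag{10}
$$

**Coverage.** We use induction on $t$. If $|D_{t-1}|\le K-1$, then $|D_t|\le K$. If $K-1<D_{t-1}\le K$, the algorithm outputs $B$ and covers, so $D_t=D_{t-1}-\alpha$. If $-K\le D_{t-1}<-(K-1)$, it outputs $0$ and misses, so $D_t=D_{t-1}+1-\alpha$. In every case $|D_t|\le K$. This argument does not use the rule or the forecast.

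**Gain in one round.** Let $J_t=\mathbf 1\{|D_{t-1}|>K_0\}$. We show that the conditional expected gain is at least $\delta J_t$.

- If $|D_{t-1}|\le K_0$, the gain is nonnegative by (4).
- If $K_0<|D_{t-1}|\le K-1$, then (10) gives $W\le Mp$ and $Mp\ge\kappa B$. The rule gains at least $a\kappa B/\Lambda=\delta$.
- If $|D_{t-1}|>K-1$, then $|U'(D_{t-1})|\ge2\delta(K-2-K_0)=B$. By (10), $p\ge B+\kappa B/M$. By (4), $\Gamma(W)\ge a\kappa B/M\ge\delta$.

Summing (3) over the rounds therefore gives

$$
\mathbb E\sum_t[\ell_t(q_t)-\ell_t(\hat q_t)]\le\mathbb E\Big[-\sum_tb_t\xi_t-\delta\sum_tJ_t\Big]. \tag{11}
$$

**Summing the prices.** We bound the three parts of $b_t$ along each path. For the first, Lemma 1 gives

$$
-\eta\sum_tD_{t-1}\xi_t\le\frac\eta2(\sigma^2T+1).
$$

For the second, summation by parts and $|D_t|\le K$ give

$$
\sum_t\Big(\hat q_t-\frac B2\Big)\xi_t
=\Big(\hat q_T-\frac B2\Big)D_T-\sum_{t<T}(\hat q_{t+1}-\hat q_t)D_t
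\le K\Big(B+\sum_{t<T}|\hat q_{t+1}-\hat q_t|\Big).
$$

For the third, we have

$$
U(D_t)-U(D_{t-1})\le U'(D_{t-1})\xi_t+\delta J_t.
$$

If $J_t=1$, this holds because $U'$ is $2\delta$-Lipschitz and $|\xi_t|\le1$. If $J_t=0$, every term is zero. Since $U\ge0$ and $U(0)=0$, summing yields

$$
-\sum_tU'(D_{t-1})\xi_t-\delta\sum_tJ_t\le0.
$$

Inserting these three bounds into (11) proves (5). ∎

### B.4 Proof of Theorem 2

Write $c_t=F_t(q_t)-(1-\alpha)$ for the excess conditional coverage. Let $\operatorname{sgn}(0)=1$.

**Lemma 2.** *In every environment, a method with budget $K\ge1$ satisfies*

$$
\sum_{t=1}^T\mathbb E\,(c_t)_+\ge\frac{\sigma^2T}{4K}-K,\qquad
\sum_{t=1}^T\mathbb E\big(\operatorname{sgn}(D_{t-1})\,c_t\big)_+\ge\frac{\sigma^2T}{2K}-K.
$$

*Proof.* By (1) and the identity in Lemma 1,

$$
2\sum_t\mathbb E[D_{t-1}c_t]\ge\sigma^2T-K-K^2\ge\sigma^2T-2K^2.
$$

The second claim follows because $D_{t-1}c_t\le K(\operatorname{sgn}(D_{t-1})c_t)_+$.

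Also, $\sum_t\mathbb Ec_t=-\mathbb ED_T\ge-K$. Hence

$$
2\sum_t\mathbb E[(D_{t-1}+K)c_t]\ge\sigma^2T-4K^2.
$$

The first claim follows because $0\le D_{t-1}+K\le2K$. ∎

It remains to construct environments in which excess coverage is expensive.

**Part (a).** Put $\beta=(B-w)/M$ and $v_0=\alpha/(e^M-1)$. Let $F$ have the quantile function

$$
Q(v)=wv+\beta\ln\Big(1+\frac{(v-1+\alpha)_+}{v_0}\Big),\qquad 0\le v\le1.
$$

Then $Q(0)=0$, $Q(1)=B$, and $Q$ has slope at least $w$. So $F$ is a $(1/w)$-Lipschitz CDF on $(0,B]$. Let $u=Q(1-\alpha)$.

If $c_t>0$, then $q_t\ge Q(1-\alpha+c_t)$. Changing variables in (1),

$$
L_t(q_t)-L_t(u)\ge\int_0^{c_t}v\,Q'(1-\alpha+v)\,dv
\ge\beta\int_0^{c_t}\frac{v\,dv}{v+v_0}
=\beta\Big[c_t-v_0\ln\Big(1+\frac{c_t}{v_0}\Big)\Big].
$$

The logarithm is at most $M$, because $c_t\le\alpha$. If $c_t\le0$, the excess loss is nonnegative, since $u$ minimizes $L_t$. In both cases,

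$$
L_t(q_t)-L_t(u)\ge\beta\Big[(c_t)_+-\frac M{e^M-1}\Big]. \tag{12}
$$

Sum over $t$, take expectations, and apply Lemma 2.

**Part (b).** For $x\in[w,B-w]$, let $F^x$ be the CDF of

$$
(1-\alpha)\,\mathrm{Unif}(0,w]+\alpha\,\mathrm{Unif}(x,x+w].
$$

Each $F^x$ is $(1/w)$-Lipschitz and has $(1-\alpha)$-quantile $w$.

The method is deterministic, so the environment can simulate the coming round before choosing $F_t$. It maintains an interval $[l,r]$, initially $[w,B]$, such that its answers agree with every $F^x$ for which $[x,x+w]\subseteq[l,r]$.

At a query outside $(l,r)$, all these CDFs have the same value, and the environment returns it. At a query $y\in(l,r)$, it keeps the longer of $[l,y]$ and $[y,r]$. It answers $1$ in the first case and $1-\alpha$ in the second. When the method outputs $q_t$,

$$
r-l\ge2^{-k}(B-w)\ge2^{-k}B-w>2w.
$$

The environment now sets $F_t=\hat F_t=F^x$, with $x$ chosen as follows.

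- If $q_t\le r-w$, take $x=r-w$. Then $c_t\le0$ and $L_t(q_t)\ge L_t(w)$.
- If $q_t>r-w$, take $x=l$. Then $c_t=\alpha$, and (1) gives $L_t(q_t)-L_t(w)\ge\alpha(r-l-2w)$.

Both choices agree with all the simulated answers, so the method outputs the same $q_t$ in the actual round. In both cases,

$$
L_t(q_t)-L_t(w)\ge(2^{-k}B-3w)(c_t)_+.
$$

Lemma 2 gives the claim.

**Part (c).** Put $\beta=(B-w)/(1+\ln(1/\varepsilon))$. In every round, use the forecast $\hat F$ that vanishes below $w$ and satisfies

$$
\hat F(w+z)=1-\alpha+\alpha\varepsilon\max\{1,e^{z/\beta-1}\},\qquad0\le z\le B-w.
$$

This is a CDF with $\hat F(B)=1$. The environment computes the radius $q_t$ that the method will output, and chooses $F_t$ as follows.

- If $q_t\ge w+\beta$, take $F_t=\hat F$. For $z\ge\beta$ we have $\int_0^z\max\{1,e^{x/\beta-1}\}\,dx=\beta e^{z/\beta-1}$. So (1) gives $L_t(q_t)-L_t(w)\ge\beta c_t$, with equality when $q_t\le B$.
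- If $q_t<w+\beta$, take $F_t=1-\alpha$ on $[w,w+\beta)$ and $F_t=\hat F$ elsewhere. This CDF is within $\alpha\varepsilon$ of $\hat F$. Moreover $c_t\le0$, and $w$ minimizes $L_t$.

In both cases $L_t(q_t)-L_t(w)\ge\beta(c_t)_+$, and Lemma 2 finishes the proof. ∎

### B.5 Proof of Theorem 3

**Lower bounds.** The $\sqrt T$ term comes from the standard two-point example. Let the scores be i.i.d., equal to $B$ with probability $\alpha$ and to $B/2$ otherwise, with exact forecasts. Every radius has expected loss at least $\sigma^2B/2$.

Let $Y$ be the number of high scores minus $\alpha T$. The better of the radii $B/2$ and $B$ has total loss

$$
\frac B2\big(\sigma^2T+\min\{(1-\alpha)Y,\,-\alpha Y\}\big).
$$

Since $\mathbb EY=0$, this gives $\mathcal R\ge B\,\mathbb E|Y|/4$. We have $\mathbb EY^2=\sigma^2T$ and $\mathbb EY^4\le3\sigma^4T^2+\sigma^2T\le2\sigma^2T^2$. By Hölder's inequality,

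$$
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sigma^2\sqrt{T/2}.
$$

If $T<8K^2/\sigma^2$, this already proves the lower bound in (6), because $G\ge\ln2$.

Otherwise $H\ge\sigma^2T/(8K)$. Apply Theorem 2(a) with $w\to0$ and $M=2\ln(16K/\sigma^2)$. Since $M/(e^M-1)\le e^{-M/2}=\sigma^2/(16K)$, we obtain

$$
\mathcal R\ge\frac{\sigma^2BT}{16KM}.
$$

For deterministic methods, parts (b) and (c) with $w\to0$ also give

$$
\mathcal R\ge\frac{BH}{\min\{2^k,\ 1+\ln(1/\varepsilon)\}}. \tag{13}
$$

Together these prove the lower bound in (6).

For (7), note that $H=(1-o(1))\sigma^2T/(4K)$. Use Theorem 2(a) with $M=\ln K+2\ln\ln K$, for which $M/(e^M-1)=O(1/(K\ln K))$. This gives

$$
\mathcal R\ge(1-o(1))\frac{\sigma^2BT}{4K\ln K}.
$$

Combined with (13), it proves the lower bound in (7), with no condition on $2^k/\lambda$.

**The primary radius.** For the upper bounds, let $\hat q_t$ follow projected OGD on $[0,B]$ for the losses $\ell_t$, with step $B/\sqrt t$. Its subgradient $\alpha-\mathbf 1\{s_t>\hat q_t\}$ is observed and has absolute value at most one.

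The bound of Zinkevich (2003) states that, on every sequence, its regret is at most

$$
\frac{B\sqrt T}2+\frac12\sum_{t\le T}\frac B{\sqrt t}\le\frac32B\sqrt T.
$$

Its total movement is at most $2B\sqrt T$. Theorem 1 therefore gives

$$
\mathbb E\max_u\mathrm{Reg}_T(u)\le\frac{(1+\kappa)B(\sigma^2T+1)}{4MK_0}+\Big(\frac32+\frac{3(1-\kappa)K}M\Big)B\sqrt T. \tag{14}
$$

**Choice of rule.** Suppose $\lambda$ exceeds a large constant depending on $\alpha$, and put $\lambda'=\lambda-2\ln\lambda$. We give three rules with $\Lambda\le e^{\lambda'}$. This bound implies $\Lambda\le K/\lambda^2$. In the deterministic case it also implies $\varepsilon\Lambda\le\lambda^{-2}\le a/3$, as Proposition 2 requires.

1. *Random rule.* Use Proposition 1 with $M=\lambda-3\ln\lambda$. Then $Me^M\le e^{\lambda'}$.

2. *Bisection.* Use Proposition 2 with $n=1$, $j=k$ and
$$
M=2^k\tanh(\lambda'/2^{k+1}).
$$
If $k=\infty$, first replace it by any integer with $2^k\ge\lambda$. Then $\Lambda=\big(\frac{1+r}{1-r}\big)^{2^k}=e^{\lambda'}$ and $M\ge\tanh(\lambda'/2)\ge1/2$. Monotonicity and concavity of $\tanh$ give
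$$
M\ge\tanh(1/2)\min\{2^k,\lambda'\},\qquad 1/\tanh(1/2)<2.17.
$$
If $2^k/\lambda\to0$, then $M=(1-o(1))2^k$.

3. *Bisection followed by a scan.* This rule is needed only for (7), when $2^k/\lambda\to\infty$. Fix $\zeta>0$. Choose $r_0\ge2$ so that $1+\ln(3r)\le\zeta r$ for all $r\ge r_0$, and put $n=\lceil8r_0^3\rceil$ and $M=\lambda'/(1+\zeta)$. For large $\lambda$, choose $j\ge0$ with $r=M/2^j\in[r_0,2r_0)$. Since $n-r\ge r^3-r\ge r^2$,
$$
(1-r/n)^{-n}\le\exp\Big(r+\frac{r^2}{n-r}\Big)\le e^{r+1}.
$$
Hence $\ln\Lambda\le2^j\big(r+1+\ln(3r)\big)\le(1+\zeta)M=\lambda'$. The rule makes at most $\log_2\lambda+n$ evaluations, which is eventually at most $k$.

**Upper bound in (7).** Take $\kappa=1/\lambda$. Then

$$
K_0\ge K-2-\frac K{2a\lambda}=(1-o(1))K.
$$

Since $T/K^4\to\infty$, the second term of (14) is negligible compared with the first. The regret is thus at most $(1+o(1))\sigma^2BT/(4KM)$. The three rules, with $\zeta$ arbitrarily small in the last, give all the asymptotic claims.

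**Upper bound in (6).** Take $\kappa=1$. For large $\lambda$ we have $K_0\ge K/2$, and rule 1 or rule 2 has $M=\Omega(G)$. So (14) gives the bound.

If $\lambda$ is bounded by a constant depending on $\alpha$, then so is $G$. When $K\ge4+1/a$, use the $(1/2,1)$-rule $z=W$, for which $K_0\ge K/2$ again. When $K<4+1/a$, output $B$ if $D_{t-1}>0$ and $0$ otherwise. This keeps $|D_t|\le1$ and has regret at most $BT=O(BT/(KG))$. ∎

### B.6 Proofs of Theorem 4 and Corollary 1

**Theorem 4.** For the upper bound, run CPR with $\hat q_t=q_t^*$, $\kappa=1$ and the deterministic rule 3 above. Theorem 1 gives the bound $(1+\zeta+o(1))\sigma^2BT/(2K\ln K)$ for every $\zeta>0$.

For the lower bound, the environment uses the law of Theorem 2(a) whenever $D_{t-1}\ge0$. When $D_{t-1}<0$, it uses the law of $B-\tilde s$, where $\tilde s$ follows the same construction with $\alpha$ replaced by $1-\alpha$.

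The reflection $(s,q,\alpha)\mapsto(B-s,B-q,1-\alpha)$ preserves the quantile loss and, for continuous laws, changes the sign of $c_t$. So (12) gives, in every round,

$$
L_t(q_t)-L_t(q_t^*)\ge\frac{B-w}M\Big[\big(\operatorname{sgn}(D_{t-1})c_t\big)_+-\frac M{e^M-1}\Big].
$$

Apply the second inequality of Lemma 2, take $M=\ln K+2\ln\ln K$, and let $w\to0$. ∎

**Corollary 1.** Restart the forecast-free method from the proof of (6) on consecutive blocks of length $2^i$, $i=0,1,\dots$. Give block $i$ the budget $\max\{2,\,2^{i/2}/(i+1)\}$ in the randomized case, and $\max\{2,\,2^{i/2}\}$ in the deterministic case.

The bounds used to prove (6) hold at every time and increase with $T$. Hence the expected regret on block $i$, whether finished or not, is $O(B2^{i/2})$. These bounds sum to $O(B\sqrt T)$. The budgets of the blocks started by time $t$ sum to $O(te_t)$, which bounds $|D_t|$.

Conversely, a method that guarantees $|D_t|/t\le e_t'$ has, up to time $T$, the budget

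$$
K_T=\max\Big\{2,\ \max_{t\le T}te_t'\Big\}=o(Te_T).
$$

In either class, $K_TG=o(\sqrt T)$ when $G$ is evaluated at $K=K_T$ and $\varepsilon=0$. The lower bound in (6) is then $\omega(B\sqrt T)$. ∎
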